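# Gatekeeper Resolution Policies: A Short Proof of the Four-Rule Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract:** After each failed attempt at a request, a customer service agent may try again, make a warm transfer, or make a cold transfer. Dada, Hathaway, and Kagan study this choice for a single agent with no waiting room, when arrivals and expert availability are independent Bernoulli sequences. Their main theorem states that, under suitable terminal conditions, an optimal policy is stationary and needs at most four decision rules. We prove it in two short steps. One monotone scalar equation gives the terminal conditions, and sorting four numbers gives the rules. We also correct an inequality that is reversed in the statement of the theorem and show that all four rules can be needed.

**Key words:** Gatekeepers, Dynamic Programming, Optimal Stopping

## 1 Introduction

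A frontline agent who has not yet solved a customer's problem must decide whether to involve an expert. A warm transfer, in which the agent briefs the expert, lowers the expert's fee but keeps the agent occupied. A cold transfer frees the agent at once but costs more. The right action depends on whether a new customer has arrived and whether an expert is free. With three actions and four congestion states, there are 81 possible decision rules after each attempt.

Dada, Hathaway, and Kagan (2025), henceforth DHK, show that in their model at most four of these rules are needed, however many attempts there are. This is their Theorem 3, which rests on the stationarity result in their Theorem 2. We prove both from the dynamic program using two observations:

- **Time has one price:** Once each period is charged at a rate $R$, the cost of every action follows from a scalar recursion. The right rate makes the cost of a new request equal to its revenue.
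- **Transfers have one ranking:** There are only four transfer costs, two warm and two cold, and they are the same after every attempt. A rule is determined by where the cost of continuing falls among them. The most expensive of the four is never paid, so there are at most four rules.

In §2 we compare this argument with earlier work, and in §3 we recall the model. In §4 we state the results, which are proved in EC.1 at the end of the paper. In §5, which the main proof does not use, we treat threshold policies and give an example.

## 2 Overview and Related Literature

### 2.1 Overview

DHK proceed by elimination. They prove dominance properties and use them to reduce the 81 rules to 11. They specify $4(S+1)$ terminal constants, where $S$ is the number of attempts, and establish stationarity. They then split the values of the profit rate into five ranges and test the 11 rules in each range.

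Our proof constructs the rules instead. It needs no dominance properties, no screening of candidates, and no division into ranges to obtain the bound of four. The 11 rules appear as the possible stages of one sorting procedure, and stationarity requires only substitution and the intermediate value theorem.

All references to DHK are to arXiv:2602.13998. Their electronic companion was not available to us, so the comparison is with the proof as laid out in their §4.

### 2.2 Related Research

**Gatekeeper Systems**

Shumsky and Pinker (2003) study referrals from a gatekeeper to a specialist, and Hathaway et al. (2023) study how transfers respond to incentives and congestion. We take from DHK the model, the labels of the rules, and the affine form of the value function. Also theirs are the observation that the value of each action depends on at most one congestion variable, and the comparison of warm and cold transfers behind Theorems 3a and 3b. Our contribution is the ranking argument and the short complete proof built on it.

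**Related Dynamic Programming Methods**

Maximizing a reward rate by pricing time and solving a scalar equation is classical (Dinkelbach 1967; Ferguson, Chapter 6). The function $G$ below is the relative value function of average-reward theory (Puterman 1994). The proof for §5.1 adapts the monotone-case argument of optimal stopping (Chow et al. 1971). We use these ideas, but no theorem from these sources.

## 3 Live-Agent Model

### 3.1 Resolution Process

An agent works for $T$ periods and has no waiting room. In each period a customer arrives ($Q=1$) with probability $q\in(0,1]$, and an expert is available ($A=1$) with probability $a\in(0,1]$. Otherwise these indicators are zero, and all draws are independent.

Attempts $X=1,\dots,S$ are made in a fixed order. Attempt $X$ takes $\tau_X$ periods and succeeds with conditional probability $\rho_X$, where $\rho_S=1$. Each request earns $r>0$, whoever resolves it. After a failure, the agent sees $(Q,A)$ and takes one of three actions:

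**Continue (n):** Make the next attempt.

**Warm Transfer (w):** Pay $c^w$, wait for an expert, and spend $\tau_w$ periods on the handoff.

**Cold Transfer (c):** Pay $c^c>c^w$ and become free immediately.

All durations are positive integers. A *decision rule* assigns an action to each $(Q,A)$. The *continue rule* never transfers, a *transfer rule* always does, and the other rules are *hybrid*. Ties are broken in the order continue, cold, warm.

### 3.2 Dynamic Programming Formulation

Status $0^i$ means that the agent is free, $0^w$ that the agent is waiting to hand off, and $X$ that attempt $X$ has just ended. Let $E$ denote expectation over a fresh draw $(Q',A')$. For $t\le T$, the optimal expected net revenue, excluding the fixed wage, satisfies

$$V_t(0^i,0)=E\,V_{t+1}(0^i,Q'),\tag{1a}$$

$$V_t(0^i,1)=E\,V_{t+\tau_1}(1,Q',A'),\tag{1b}$$

$$V_t(0^w,0)=E\,V_{t+1}(0^w,A'),\tag{1c}$$

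$$V_t(0^w,1)=E\,V_{t+\tau_w}(0^i,Q'),\tag{1d}$$

$$\begin{aligned}V_t(X,Q,A)={}&\rho_X\,[\,r+V_t(0^i,Q)\,]+(1-\rho_X)\max\big\{E\,V_{t+\tau_{X+1}}(X+1,Q',A'),\\&\qquad r-c^w+V_t(0^w,A),\ \ r-c^c+V_t(0^i,Q)\big\}.\end{aligned}\tag{1e}$$

Here and below, terms multiplied by $1-\rho_S=0$ are omitted. These are equations (2.1)–(2.6) of DHK. The terminal conditions are the values prescribed for $t>T$.

## 4 Policy Analysis

We first study a single decision with given costs. We then choose terminal conditions under which the costs do not depend on time. Together these give the optimal policy.

### 4.1 Local Properties

Suppose that in state $(Q,A)$ continuing costs $N$, a warm transfer costs $W_A$, and a cold transfer costs $K_Q$, where $W_1<W_0$ and $K_1<K_0$. Sort the four transfer costs in increasing order, with cold first in a tie. Write w for each warm cost and c for each cold cost, and stop as soon as some letter has appeared twice. We call the result the *ranking word*. For example, $W_1<K_1<K_0<W_0$ gives wcc.

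**THEOREM 1** *Fix $W_1<W_0$ and $K_1<K_0$. For every $N$, the cost-minimizing rule is the one that Table 1 assigns to some prefix of the ranking word. These prefixes give the continue rule, one or two hybrid rules, and one transfer rule.*

**Table 1: Prefixes and Their Decision Rules**

| Prefix | Label | $(Q,A)=(0,0)$ | $(1,0)$ | $(0,1)$ | $(1,1)$ |
|---|---|:-:|:-:|:-:|:-:|
| empty | C | n | n | n | n |
| w | H1 | n | n | w | w |
| wc | H2 | n | c | w | w |
| cw | H3 | n | c | w | c |
| c | H4 | n | c | n | c |
| ww | T1 | w | w | w | w |
| wcw | T2 | w | c | w | w |
| wcc | T3w | c | c | w | w |
| cww | T3c | w | c | w | c |
| cwc | T4 | c | c | w | c |
| cc | T5 | c | c | c | c |

The ranking word can be read as a best-of-three match between the two transfer modes. DHK's six transfer rules are the six ways to finish the match, and their four hybrid rules are the four matches in progress.

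### 4.2 Terminal Conditions and Stationarity

DHK's *Type F* terminal conditions are chosen so that the solution of (1) has the form

$$V_t(\cdot)=R\,(T+1-t)+G(\cdot).\tag{2}$$

Adding a constant to $G$ changes no decision, so we set $G(0^i,1)=0$.

To find $R$ and $G$, charge $R$ for each period until the agent starts the next request. The two transfers then cost

$$K_Q=c^c+R\,\frac{1-Q}{q},\qquad W_A=c^w+R\Big(\frac{1-A}{a}+\tau_w+\frac{1-q}{q}\Big).\tag{3}$$

The cost $N_X=N_X(R)$ of continuing after $X$ failures is defined, for $X=S,\dots,1$, by

$$N_{X-1}=R\,\tau_X+\rho_X R\,\frac{1-q}{q}+(1-\rho_X)\,E\min\{N_X,W_{A'},K_{Q'}\}.\tag{4}$$

**THEOREM 2** *There is exactly one pair $(R,G)$ with $G(0^i,1)=0$ for which (2) solves (1). Its rate $R^*$ is the unique root of $N_0(R)=r$, is positive, and is the optimal long-run net revenue per period. If (2) is imposed for $t>T$, then in every period an optimal action after failure $X$ is the cheapest of $N_X$, $W_A$, and $K_Q$, evaluated at $R^*$. In particular, this optimal policy is stationary.*

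By uniqueness, any terminal conditions that yield the form (2) agree with ours up to an additive constant. If the shift is closed at an earlier epoch, as in the handover that DHK describe, paying (2) at that epoch leaves all values unchanged.

### 4.3 Optimal Policy Under Stationarity

From now on we impose the terminal conditions of Theorem 2. Let

$$\mathcal R(Q,A)=\frac{c^c-c^w}{\tau_w-1+Q/q+(1-A)/a}.$$

The denominator vanishes only when $\tau_w=1$ and $(Q,A)=(0,1)$. We then set $\mathcal R(0,1)=\infty$.

**THEOREM 3a** *After any failed attempt, the preferred transfer in state $(Q,A)$ is warm if $R^*<\mathcal R(Q,A)$ and cold otherwise.*

**THEOREM 3b** *If $1/q\ge 1/a$, then $0<\mathcal R(1,0)\le\mathcal R(1,1)\le\mathcal R(0,0)\le\mathcal R(0,1)$. Otherwise the same chain holds with $\mathcal R(1,1)$ and $\mathcal R(0,0)$ interchanged.*

**THEOREM 3c** *In each instance, the optimal policy of Theorem 2 draws all its decision rules from a set of at most four: the continue rule, one or two of the four hybrid rules in Table 1, and one of its six transfer rules. Table 2 gives this set.*

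**Table 2: Admissible Decision Rules by Range of $R^*$**

| Case | Range | Ranking word | Rules |
|---|---|---|---|
| 1 | $R^*<\mathcal R(1,0)$ | ww | C, H1, T1 |
| 2 | $\mathcal R(1,0)\le R^*<\min\{\mathcal R(0,0),\mathcal R(1,1)\}$ | wcw | C, H1, H2, T2 |
| 3w | $\mathcal R(0,0)\le R^*<\mathcal R(1,1)$ | wcc | C, H1, H2, T3w |
| 3c | $\mathcal R(1,1)\le R^*<\mathcal R(0,0)$ | cww | C, H4, H3, T3c |
| 4 | $\max\{\mathcal R(0,0),\mathcal R(1,1)\}\le R^*<\mathcal R(0,1)$ | cwc | C, H4, H3, T4 |
| 5 | $\mathcal R(0,1)\le R^*$ | cc | C, H4, T5 |

These statements are DHK's Theorem 3, with one correction. Their Theorem 3b attaches the first chain to $1/q\le1/a$, and §5.2 shows that this inequality must be reversed. Relatedly, their Table 2 is stated for $1/q>1/a$, where the middle case is 3c rather than 3w. The term $Q/a$ in their formula for $\mathcal R$ should read $Q/q$, as it does earlier in their derivation.

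Under these terminal conditions, DHK's dominance properties (their Theorems 1A and 1B) follow from (3). Changing $Q$ from 1 to 0 raises only the cold cost, and changing $A$ from 1 to 0 raises only the warm cost.

## 5 Threshold Policies and an Example

### 5.1 Threshold Policies

A *threshold policy* is one that, if it transfers in state $(Q,A)$ after some failure, also transfers in that state after every later failure. Recursion (4) gives a sufficient condition for such a policy to be optimal. Let $p=\min\{q,a\}$ and $\theta=2-p$.

**THEOREM 4** *Suppose that $\rho_X>0$ for $X=2,\dots,S$, and that $\tau_X/\rho_X$ and $(\tau_X-\theta)/\rho_X$ are both nondecreasing on this range. Then the optimal policy of Theorem 2 is a threshold policy.*

DHK's Theorem 4 states the condition

$$\frac{\tau_X}{\rho_X}-\frac{\tau_{X-1}}{\rho_{X-1}}\le\frac{1}{p\,\rho_X}+\frac{1-p}{p}\cdot\frac{1-\rho_{X-1}}{\rho_{X-1}},\qquad X=2,\dots,S.\tag{5}$$

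The example below shows that (5) is not sufficient as printed. With "$\ge$" in place of "$\le$", it gives $(\tau_X-1/p)/\rho_X\ge\tau_{X-1}/\rho_{X-1}$. This implies our condition, because $0<\theta\le1/p$.

### 5.2 Numerical Illustration

Take $q=1/2$, $a=1/4$, $\tau_w=2$, $c^w=6$, $c^c=30$, $r=41$, and $S=5$, with

$$(\tau_X)=(3,3,2,1,7),\qquad(\rho_X)=\big(\tfrac13,\tfrac13,\tfrac13,\tfrac23,1\big).$$

At $R=6$, equations (3) and (4) give

$$(W_1,K_1,K_0,W_0)=(24,30,42,48),\qquad(N_4,N_3,N_2,N_1,N_0)=(48,21,28,38,41).$$

Hence $R^*=6$, and the optimal rules after failures 1, 2, 3, 4 are H2, H1, C, T3w. Every optimal action is unique, and each of these failures is reached with positive probability in every congestion state. Three conclusions follow.

First, all four rules are needed, so the bound in Theorem 3c is attained. Second, cold is strictly better than warm at $(0,0)$ and strictly worse at $(1,1)$. Any constants satisfying Theorem 3a therefore have $\mathcal R(0,0)<\mathcal R(1,1)$, although $1/q<1/a$. Third, the optimal policy is not a threshold policy, although (5) holds: its left sides are $0,-3,-4.5,5.5$ and its right sides are $18,18,12,5.5$.

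## 6 Conclusion

Four rules suffice in DHK's model because the transfer costs do not depend on the attempt, while the cost of continuing does not depend on congestion. One ranking therefore serves every decision. With a waiting room, the cost of continuing would depend on the queue length, and our argument does not cover that case.

## References

Chow YS, Robbins H, Siegmund D (1971) *Great Expectations: The Theory of Optimal Stopping*. Houghton Mifflin.

Dada M, Hathaway B, Kagan E (2025) Customer service operations: A gatekeeper framework. *Production and Operations Management* 34:2814–2832. arXiv:2602.13998.

Dinkelbach W (1967) On nonlinear fractional programming. *Management Science* 13(7):492–498.

Ferguson TS. *Optimal Stopping and Applications*. Electronic text, UCLA.

Hathaway BA, Kagan E, Dada M (2023) The gatekeeper's dilemma: "When should I transfer this customer?" *Operations Research* 71(3):843–859.

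Puterman ML (1994) *Markov Decision Processes: Discrete Stochastic Dynamic Programming*. Wiley.

Shumsky RA, Pinker EJ (2003) Gatekeepers and referrals in services. *Management Science* 49(7):839–856.

## Electronic Companion

### EC.1 Proofs for §4

**Proof of Theorem 1.** Arrange the states in a $2\times2$ grid, so that $K_Q$ is available on row $Q$, $W_A$ on column $A$, and $N$ everywhere. Read the five costs in increasing order, using the tie convention, and give each one the unassigned cells where it is available. Every cell then receives its cheapest action.

The first c covers row 1 and the second covers row 0. The first w covers column 1 and the second covers column 0. Thus no transfer takes cell $(0,0)$ until some letter appears twice, and at that moment the grid is full. This happens at the second or third letter.

Since $N$ takes all cells that remain when it is read, the rule depends only on the prefix of the ranking word read before $N$. Table 1 records these assignments. The empty prefix continues everywhere, and the full word transfers everywhere. Each of the one or two other prefixes transfers at $(1,1)$ and continues at $(0,0)$, so it is hybrid. ∎

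**Proof of Theorem 2.** Substitute (2) into (1). The time $t$ cancels, and a delay of $\tau$ periods becomes a charge of $R\tau$. Since $G(0^i,1)=0$, equations (1a), (1c), and (1d) become

$$qG(0^i,0)=-R,\qquad a\,[G(0^w,0)-G(0^w,1)]=-R,\qquad G(0^w,1)=-R\tau_w+(1-q)G(0^i,0).$$

Their unique solution is $G(0^i,Q)=c^c-K_Q$ and $G(0^w,A)=c^w-W_A$. Apart from the common term $R(T+1-t)$, the transfers in (1e) are therefore worth $r-W_A$ and $r-K_Q$.

By downward induction on $X$, equation (1e) is now equivalent to

$$G(X,Q,A)=r-\rho_XR\,\frac{1-Q}{q}-(1-\rho_X)\min\{N_X,W_A,K_Q\}.\tag{6}$$

This is immediate for $X=S$. If (6) holds at $X$, then (4) gives

$$-R\tau_X+E\,G(X,Q',A')=r-N_{X-1}.\tag{7}$$

For $X\ge2$, the left side is the value of continuing after failure $X-1$, so (1e) at $X-1$ becomes (6). By (7) at $X=1$, the remaining equation (1b) becomes $N_0(R)=r$. Hence $R$ determines $G$, and (2) solves (1) exactly when $N_0(R)=r$.

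The costs (3) are continuous and nondecreasing in $R$. By downward induction in (4), so is each $N_X(R)$, and $N_X(0)\le0$. The term $R\tau_1$ makes $N_0$ strictly increasing and unbounded above. Since $r>0$, the equation $N_0(R)=r$ has exactly one root $R^*$, and $R^*>0$.

Now impose (2) for $t>T$, with $R=R^*$. Equations (1) determine all earlier values by backward recursion, so (2) is the value function. After failure $X$, the three actions are worth $R^*(T+1-t)+r$ minus $N_X$, $W_A$, and $K_Q$, respectively. The cheapest is therefore optimal in every period.

Finally, an action overshoots the horizon by a bounded number of periods, so the terminal payments are bounded uniformly in $T$. Without them, every policy earns at most $R^*T+O(1)$ in expectation, and the stationary policy earns $R^*T+O(1)$. Thus $R^*$ is the optimal long-run rate. ∎

**Proof of Theorem 3.** By (3),

$$W_A-K_Q=R^*\big[\tau_w-1+Q/q+(1-A)/a\big]-(c^c-c^w),$$

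which proves 3a. At $(1,0)$, $(1,1)$, $(0,0)$, and $(0,1)$, the bracket exceeds $\tau_w-1\ge0$ by $1/q+1/a$, $1/q$, $1/a$, and $0$, respectively. This proves 3b.

Since $R^*>0$, we have $W_1<W_0$ and $K_1<K_0$. These four costs depend on neither $X$ nor $t$, so Theorem 1 with $N=N_X$ proves 3c. For Table 2, the transfer rule is cold exactly where $R^*\ge\mathcal R(Q,A)$. Its row in Table 1 gives the ranking word, and the prefixes of that word give the other rules. ∎

### EC.2 Proof for §5

**Proof of Theorem 4.** Put $R=R^*$ and $M=\min\{W_{A'},K_{Q'}\}$. Write (4) as $N_{X-1}=f_X(N_X)$, where each $f_X$ is nondecreasing and $f_S$ is constant. Fix $(Q,A)$ and let $y=\min\{W_A,K_Q\}$. The policy transfers in this state after failure $X$ exactly when $N_X>y$.

Since $y\le\min\{W_0,K_0\}$, we have $y-M\le R\max\{A'/a,\,Q'/q\}$. If $a\le q$, conditioning on $A'$ shows that this maximum has mean $1+(1-a)=\theta$, and the other case is symmetric. Hence $e=E(y-M)^+$ lies in $[0,R\theta]$. Using $E\min\{y,M\}=y-e$, we obtain

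$$\frac{f_X(y)-y}{\rho_X}=R\,\frac{\tau_X-e/R}{\rho_X}+R\,\frac{1-q}{q}-y+e.$$

The sequence $(\tau_X-e/R)/\rho_X$ is a convex combination of the two sequences in the hypothesis. So the right side is nondecreasing over $X=2,\dots,S$.

Suppose that $N_{X-1}>y\ge N_X$ for some $2\le X<S$. Then $f_X(y)\ge f_X(N_X)=N_{X-1}>y$, and hence $f_Z(y)>y$ for all $Z\ge X$. In particular, $N_{S-1}=f_S(y)>y$. Moreover, if $X<Z<S$ and $N_Z>y$, then $N_{Z-1}\ge f_Z(y)>y$. Downward induction gives $N_X>y$, a contradiction. ∎
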